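# Bayesian Structure Learning in Subexponential Time for Data Drawn from a Sparse Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The published general-purpose algorithms that sample Bayesian network structures from the posterior with guaranteed accuracy take time at least $2^n$ on $n$ nodes. Using the recently announced subexponential algorithms for counting solutions of bounded-width CNF formulas, we reduce the time to $2^{\varepsilon n}$, for every $\varepsilon>0$, times a polynomial in the bit length of the scores. Our algorithm samples the posterior and estimates its normalizing constant and all arc probabilities, with exponentially small error. The guarantee holds for all but an exponentially small fraction of the data sets drawn from the prior. It allows any decomposable likelihood, any sample size, and a class of sparse structure priors that includes the uniform prior with a fixed max-indegree and sparse arc-penalty priors with no indegree limit. On an arbitrary data set, the algorithm samples the posterior under a fixed truncation of the prior that removes exponentially little mass. The key is a structure theorem: once a small fraction of the nodes is exempted, almost every sparse DAG collapses into a constant number of layers.

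## 1 INTRODUCTION

Bayesian structure learning asks for averages over the directed acyclic graphs (DAGs) on $n$ nodes. In practice they are estimated by Markov chain Monte Carlo (MCMC), on DAGs (Madigan and York, 1995), node orderings (Friedman and Koller, 2003), or root-partitions (Kuipers and Moffa, 2017). Viinikka and Koivisto (2020) found that root-partitions tend to have many small parts, and merged adjacent parts into layers to get a smaller state space without bias. None of these chains has a useful general bound on its running time.

The algorithms with guarantees are exponential. Up to polynomial factors, arc probabilities and exact samples take time $3^n$ (Tian and He, 2009; Talvitie et al., 2019). The base has been lowered to $2.985$ for summation (Koivisto and Röyskö, 2020) and to $2.829$ for sampling (Harviainen and Koivisto, 2024). Nikzad and Koivisto (2026) review the present state of both lines of work.

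Recent preprints refute the Exponential Time Hypothesis by counting the solutions of bounded-width CNF formulas in subexponential time (OpenAI, 2026; Claude, 2026). Subexponential algorithms have followed for Hamiltonicity (Koana et al., 2026), for counting linear extensions (arXiv:2612.36006), and for sums over orders and acyclic sets (arXiv:2612.51118). The DAG posterior presents further obstacles. Every node may have any other node as a parent, the scores span many orders of magnitude, and each DAG must be counted once. We ask:

> Can one sample the unbiased DAG posterior in subexponential time, with no restriction on the sample size or on the local scores?

We show that the answer is yes when the structure prior is sparse and the data are drawn from the prior. The proof has two independent parts.

- **An algorithm for all scores (Theorem 6).** Consider the DAGs in which every directed path has a bounded number of nodes outside some small exempt set. Given the counting result above, the posterior restricted to this class can be sampled in time $2^{\varepsilon n}$ times a polynomial, provided the exempt fraction is small enough.
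- **A structure theorem (Theorem 10).** Under a sparse prior, this class has probability $1-2^{-\Omega(n)}$. This part is unconditional. Exemptions are essential: under the uniform prior with a fixed max-indegree, a typical root-partition has polynomially many parts (Proposition 9).

The posterior mass outside the class has expectation equal to its prior mass. This gives the main result, Theorem 11.

The guarantee for the untruncated posterior is thus an average-case one, in the sense in which Bayesian procedures are themselves optimal. We do not claim it for every data set.

## 2 PRELIMINARIES

### 2.1 THE STRUCTURE POSTERIOR

Let $V=\{1,\dots,n\}$, and write $G_v$ for the parent set of $v$ in a DAG $G$ on $V$. We assume that the marginal likelihood of a data set $\mathbf X$ is *decomposable*, $p(\mathbf X\mid G)=\prod_v \ell_v(G_v)$, as it is for the BDe and BGe scores. We say that $\mathbf X$ is *drawn from the prior* if it is generated by drawing $G$ from the structure prior and then $\mathbf X$ from $p(\mathbf X\mid G)$. The number of data points is arbitrary.

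**Definition 1.** Let $K\ge1$ be an integer and $\lambda\ge1$. A structure prior is *$(K,\lambda)$-sparse* if $p(G)\propto\prod_v\rho(|G_v|)$ for a nonnegative function $\rho$ with
$$\rho(0)=1,\qquad \rho(j)\le n^\lambda\ \ (j\le K),\qquad \rho(j+1)\le\frac{\lambda}{n}\rho(j)\ \ (j\ge K).$$

**Example 1.** The uniform prior on DAGs of max-indegree $K$ is sparse. So is the prior with $\rho(j)=1/\binom{n-1}{j}$ for $j\le K$ and $\rho(j)=0$ otherwise. So is the arc-penalty prior $\rho(j)=\beta^j$ with $\beta\le\lambda/n$, which has no indegree limit.

Define the *local scores* $\pi_v(S):=\rho(|S|)\ell_v(S)$ and the weights $w(G):=\prod_v\pi_v(G_v)$. For a class $\mathcal L$ of DAGs, let $Z(\mathcal L):=\sum_{G\in\mathcal L}w(G)$, and let $Z$ be the sum over all DAGs. The posterior is $\pi(G)=w(G)/Z$.

Our algorithms obtain scores from a subroutine, as nonnegative integers below $2^b$. Real scores are multiplied by a known common factor and rounded with relative error at most $4^{-n}$. Apart from the scaling, this changes each $w(G)$ by a factor $1\pm O(n4^{-n})$.

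A call to the subroutine counts as one step. The notation $O^*$ hides a polynomial in $n$ and $b$, which may depend on parameters declared fixed. We write $[P]$ for the indicator of a statement $P$.

### 2.2 ROOT-PARTITIONS

The *root-partition* $R_1R_2\cdots$ of a DAG places a node in $R_i$ if the longest directed path ending at it has $i$ nodes. Given the root-partition, the parent sets are independent under $\pi$ (Kuipers and Moffa, 2017).

Dynamic programming over root-partitions computes the total weight of the DAGs on $m$ nodes, and draws one proportionally to its weight, in time $O^*(4^m)$ for arbitrary local scores (Talvitie et al., 2019; Viinikka and Koivisto, 2020). We use this routine on small node sets.

### 2.3 COUNTING SATISFYING ASSIGNMENTS

Our algorithms rest on the following result, which we use as a black box.

**Fact 1** (OpenAI, 2026; Claude, 2026). *For all fixed $d\ge2$ and $\delta>0$, the satisfying assignments of a $d$-CNF formula with $s$ variables and no repeated clauses can be counted deterministically in time $O(2^{\delta s})$.*

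This formulation is Corollary 2 of arXiv:2612.34699; see also Mazor and Pass (2026). These sources are preprints. Lemma 2, Proposition 5, and Theorems 6 and 11 depend on Fact 1, and our other results do not.

We need a weighted version. Its proof uses repeated Chinese remaindering in the manner of Kedlaya and Umans (2011).

**Lemma 2.** *Fix $d$ and $\delta>0$. Given a $d$-CNF formula $\varphi$ on $s$ variables and integers $0\le u_1,\dots,u_s<2^b$, the sum $\sum_{z\models\varphi}\prod_{i:z_i=1}u_i$ can be computed in time $O(2^{\delta s}\,\mathrm{poly}(b))$.*

*Proof.* If $b\ge2^s$ or $s$ is below a constant, enumerate the assignments. Otherwise, the sum has $O(sb)$ bits, so it is determined by its residues modulo the primes up to $O(sb)$. Reducing the $u_i$ modulo such a prime gives an integer instance with $O(\log sb)=O(s)$ bits per weight. After a second reduction of the same kind, it suffices to compute the sum modulo a prime $p=O(s^2)$.

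Set $z_i=0$ whenever $p$ divides $u_i$. Write each other $u_i$ as a power of a primitive root, and write the exponent with five digits in base $\lceil\sqrt s\rceil$. For each digit position and digit value, guess how many true variables have that value in that position. There are $2^{O(\sqrt s\log s)}$ guesses, and each determines the weight modulo $p$.

A guess is checked by binary counters with $O(s)$ gates in total. Encode the gates by 3-clauses on new variables, whose values are determined by $z$, and apply Fact 1 with a sufficiently small exponent. □

## 3 SAMPLING LAYERED DAGS

We define the class of DAGs and write its total weight as a sum over layer assignments. We then approximate the summand by a product of decision lists, sum such products exactly, and remove the approximation error by rejection.

### 3.1 LAYERINGS WITH EXEMPT NODES

**Definition 2.** Let $k\ge1$ and $0\le m\le n$. A *frame* is a pair $(E,Q)$ with $E\subseteq Q\subseteq V$ and $|Q|=m$. The nodes in $E$ are *exempt*. A DAG $G$ *fits* the frame if

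1. $G_v\subseteq Q$ for all $v\in E$;
2. $|G_v|\le k$ for all $v\notin E$;
3. every directed path contains at most $k$ nodes outside $E$.

Let $\nu(G)$ be the number of frames that $G$ fits, and let $\mathcal L(k,m):=\{G:\nu(G)\ge1\}$.

Given $E$, the *layering* of $G$ is the vector $x$ in which $x_v$ is the largest number of nonexempt nodes on a directed path ending at $v$. With $\max\emptyset=0$, it is the unique solution of
$$x_v=[v\notin E]+\max_{u\in G_v}x_u,\qquad v\in V. \tag{1}$$
For $E=\emptyset$ this is the root-partition. As with the layerings of Viinikka and Koivisto (2020), arcs within a layer will be summed out by dynamic programming. Here only exempt nodes receive such arcs, so a layer may be large and yet cheap to handle.

**Example 2.** Take a directed path on $m$ nodes, and give every other node one parent on the path. The root-partition has at least $m$ parts, but the DAG belongs to $\mathcal L(1,m)$. A directed path on all $n$ nodes belongs to $\mathcal L(k,m)$ only if $k+m\ge n$.

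A *seed* is a triple $\sigma=(E,Q,y)$, where $(E,Q)$ is a frame and $y\in\{0,\dots,k\}^Q$. Let $g(\sigma)$ be the sum of $\prod_{v\in E}\pi_v(G_v)$ over all choices of parent sets $G_v\subseteq Q\setminus\{v\}$, $v\in E$, that are acyclic on $E$ and satisfy $y_v=\max_{u\in G_v}y_u$.

Grouping the permitted parent sets by their intersection with $E$ turns $g(\sigma)$ into a weighted sum over DAGs on $E$. Hence we can compute it, and sample its terms, in time $O^*(4^m)$.

For $x\in\{0,\dots,k\}^V$, put $e_v(x):=[x_v=y_v]$ if $v\in Q$ and $e_v(x):=1$ otherwise. Let $f_v:=e_v$ for $v\in E$, and let
$$f_v(x):=e_v(x)\sum_{S\subseteq V\setminus\{v\},\ |S|\le k}\pi_v(S)\,\Big[x_v=1+\max_{u\in S}x_u\Big]\qquad\text{for } v\notin E. \tag{2}$$
Finally, let $F_\sigma(x):=\prod_vf_v(x)$.

**Lemma 3.** *If $x$ agrees with $y$ on $Q$, then $g(\sigma)F_\sigma(x)$ is the total weight of the DAGs that fit $(E,Q)$ and have layering $x$. Otherwise it is zero.*

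*Proof.* The second claim is immediate. For the first, expand the product. Its terms are the weights of the directed graphs that satisfy (1), satisfy the first two conditions of Definition 2, and are acyclic on $E$. By (1), $x$ never decreases along an arc, and it increases along every arc into a nonexempt node. A directed cycle would therefore lie within $E$, so these graphs are DAGs. Their layering is $x$, and the third condition holds because $x_v\le k$ for all $v$. Conversely, every fitting DAG with layering $x$ occurs once in the expansion. □

### 3.2 FROM SUMS TO DECISION LISTS

Consider $n$ variables with a common domain of size $q$. A *term* of width at most $d$ assigns values to at most $d$ variables, and $x$ *satisfies* it if $x$ agrees with these values.

A *decision list* is a sequence of terms, each with a nonnegative value, that ends with the empty term. Its *outcome* at $x$ is the first term satisfied by $x$, and its *value* at $x$ is the value of that term. Repeated terms can be deleted, so lists of fixed width have polynomial length.

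Each $f_v$ above is a nonnegative combination of terms of width at most $k+1$. We replace such sums by maxima, using exponential clocks. This device underlies the size estimator of Cohen (1997) and the perturbation method of Hazan and Jaakkola (2012). Here a constant number of repetitions per node suffices for all $x$ at once.

**Lemma 4.** *Fix $q$, $d$, $a$, and $\delta>0$. Let $F=\prod_{v=1}^nf_v$, where*
$$f_v(x)=\sum_Tw_{v,T}\,[x\text{ satisfies }T],$$
*the terms have width at most $d$, and the coefficients are positive integers below $2^b$. There is a constant $r$ such that in time $O^*(1)$ we can generate $rn$ decision lists of width at most $d$ whose product of values $H$ satisfies, with probability at least $1-2^{-an}$,*
$$F(x)\le H(x)\le2^{\delta n}F(x)\qquad\text{for all }x. \tag{3}$$
*The values are dyadic rationals with $O^*(1)$ bits.*

*Proof.* Choose a rational $\eta\in(0,\delta/6]$, and let $\gamma$ be Euler's constant. For each $v$, each $i\in\{1,\dots,r\}$, and each term $T$ of $f_v$, draw an independent standard exponential variable $\xi_{v,i,T}$. In list $(v,i)$, give $T$ a value within a factor $e^{\pm\eta/r}$ of
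$$\big(e^{2\eta-\gamma}\,w_{v,T}/\xi_{v,i,T}\big)^{1/r}.$$
Sort the terms by decreasing value, and append the empty term with value zero. Polynomial precision suffices for this, except with probability at most $2^{-an-1}$.

If $F(x)=0$, then $H(x)=0$. Otherwise, the minimum of $\xi_{v,i,T}/w_{v,T}$ over the terms satisfied by $x$ is exponential with rate $f_v(x)$. Write it as $\xi'_{v,i}/f_v(x)$. The $rn$ variables $\xi'_{v,i}$ are independent standard exponentials, and
$$\Big|\ln\frac{H(x)}{F(x)}-2\eta n-\frac1r\sum_{v,i}\big(-\ln\xi'_{v,i}-\gamma\big)\Big|\le\eta n .$$

The summands have mean zero and a finite moment generating function near zero. By the Chernoff bound, their sum exceeds $\eta rn$ in absolute value with probability at most $2e^{-Irn}$, where $I>0$ depends only on $\eta$. Outside this event,
$$0\le\ln\frac{H(x)}{F(x)}\le4\eta n\le\delta n\ln2 .$$
Take $r$ so large that $2q^ne^{-Irn}\le2^{-an-1}$ for all $n\ge1$, and apply the union bound over $x$. □

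### 3.3 SUMMING A PRODUCT OF DECISION LISTS

A list can have polynomially many outcomes, so naming all $rn$ outcomes takes order $n\log n$ Boolean variables. This is too many for Fact 1. We instead partition the assignments into few cells, in each of which every list has a bounded number of outcomes.

The argument combines the halving algorithm (Littlestone, 1988) with sample compression (Floyd and Warmuth, 1995). It is related to the container method (Kleitman and Winston, 1982), which Koana et al. (2026) use together with the new satisfiability algorithms.

**Proposition 5.** *Fix $q$, $d$, $r$, and $\delta>0$. Let $H$ be the product of the values of $rn$ decision lists of width at most $d$, with $b$-bit values. Then $\sum_xH(x)$ can be computed in time $O^*(2^{\delta n})$. If the sum is positive, $x$ can be drawn proportionally to $H(x)$ within the same bound.*

*Proof.* Scale the values to integers. Let $o_j(x)$ be the outcome of list $j$. Encode each variable in binary, and exclude unused codes by clauses. The condition $o_j(x)=T$ is then a CNF formula of bounded width: it requires $T$ and forbids each earlier term.

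*Records.* Let $L$ be a large constant. Call an outcome $T$ of list $j$ *likely* in a nonempty set $X$ of assignments if $o_j(x)=T$ for at least $|X|/L$ members of $X$. At most $L$ outcomes of a list are likely in $X$.

Given $x$, let $X_0$ be the set of all assignments, and process $j=1,\dots,rn$ as follows.

- If $o_j(x)$ is likely in $X_{j-1}$, put $X_j:=X_{j-1}$.
- Otherwise *mark* $j$ and put $X_j:=\{x'\in X_{j-1}:o_j(x')=o_j(x)\}$.

The *record* of $x$ consists of the set $J$ of marked indices and the outcomes $o_j(x)$, $j\in J$. Every mark shrinks the set by a factor of more than $L$, and $x$ always remains in it. Hence $|J|\le\alpha n$, where $\alpha:=\log q/\log L$.

*There are few records.* Let $U$ be the set of variables in the marked outcomes, so $|U|\le d\alpha n$. For $j\in J$, the outcome $o_j(x)$ is the first term in list $j$ that mentions only variables in $U$ and is satisfied by $x_U$. Indeed, $o_j(x)$ is such a term, and no earlier term is satisfied by $x$.

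Thus the triple $(J,U,x_U)$ determines the record. The number of triples is at most
$$\sum_{i\le\alpha n}\binom{rn}{i}\ \sum_{i\le d\alpha n}\binom ni q^i,$$
which is at most $2^{\delta n/2}$ when $L$ is large enough. Enumerate the triples, decode each by the rule above, and delete duplicates. The resulting candidates include every record.

*Each record describes a simple cell.* Fix a candidate $(J,(T_j)_{j\in J})$, and let
$$Y_j:=\{x:o_i(x)=T_i\text{ for all }i\in J\text{ with }i\le j\}.$$
Discard the candidate if $Y_{rn}$ is empty. For $j\notin J$, let $O_j$ be the set of outcomes of list $j$ that are likely in $Y_{j-1}$. For $j\in J$, let $O_j:=\{T_j\}$ if $T_j$ is not likely in $Y_{j-1}$, and $O_j:=\emptyset$ otherwise. All of this is computed by polynomially many applications of Fact 1.

An assignment $x$ has this candidate as its record if and only if $o_j(x)\in O_j$ for every $j$. In either direction, induction on $j$ shows that $X_j=Y_j$, and the claim follows from the marking rule.

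*Summing over a cell.* Introduce a Boolean variable $z_{j,T}$ for each $j$ and $T\in O_j$, weighted by the value of $T$ in list $j$. The bits of $x$ have weight one. Impose
$$\bigvee_{T\in O_j}z_{j,T}\qquad\text{and}\qquad z_{j,T}\Rightarrow o_j(x)=T .$$
This is a CNF formula of bounded width on $O(n)$ variables. An assignment $x$ outside the cell has no satisfying extension. One inside has exactly one, of weight $H(x)$. Lemma 2 therefore gives the sum over the cell.

With sufficiently small exponents in Fact 1 and Lemma 2, each candidate takes time $O^*(2^{\delta n/2})$. The cells partition the assignments, so adding their sums proves the first claim. To draw $x$, fix its coordinates one at a time, computing the conditional sums by adding lists of width one. □

### 3.4 GENERATING DAGS

For every seed $\sigma$, we compute $g(\sigma)$, generate an envelope $H_\sigma$ of $F_\sigma$ by Lemma 4, and sum it by Proposition 5. Let
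$$W:=\sum_\sigma g(\sigma)\sum_xH_\sigma(x).$$
We then repeat the trial in Figure 1.

```
TRIAL
1  draw (σ, x) with probability g(σ) H_σ(x) / W
2  continue with probability min{1, F_σ(x) / H_σ(x)}, else reject
3  draw the parent sets of the exempt nodes from the terms of g(σ)
4  for each nonexempt v, draw G_v from the terms of (2)
5  compute ν(G) by testing all frames
6  return G with probability 1 / ν(G), else reject
```

Figure 1: One trial of the sampler. Terms are drawn proportionally to their weights.

**Theorem 6.** *Assume Fact 1. Fix $k\ge1$ and $\varepsilon>0$. For $0\le m\le n$, put $\mathcal L:=\mathcal L(k,m)$ and $B:=\binom nm(16k)^m$. For arbitrary $b$-bit local scores, the following hold.*

1. *If $Z(\mathcal L)>0$, we can draw a DAG within total variation distance $4^{-n}$ of $\pi(\cdot\mid\mathcal L)$ in time $O^*(2^{\varepsilon n}B^2)$.*
2. *For $\zeta\in(0,1)$, we can estimate $Z(\mathcal L)$ within relative error $\zeta$, with probability at least $1-4^{-n}$, in time $O^*(2^{\varepsilon n}B^2\zeta^{-2})$.*

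*Proof.* Put $\delta:=\varepsilon/2$. There are $\Phi:=\binom nm2^m$ frames and $\Phi(k+1)^m\le(3k+3)^n$ seeds. Choose $a$ in Lemma 4 so that (3) holds for all seeds, except with probability $16^{-n}$. Suppose it does. Then $W=0$ exactly when $Z(\mathcal L)=0$, so assume $W>0$.

Consider a DAG $G\in\mathcal L$ of positive weight. Each frame that it fits determines one pair $(\sigma,x)$. By Lemma 3, a trial returns $G$ through that pair with probability
$$\frac{g(\sigma)H_\sigma(x)}{W}\cdot\frac{F_\sigma(x)}{H_\sigma(x)}\cdot\frac{w(G)}{g(\sigma)F_\sigma(x)}\cdot\frac1{\nu(G)}=\frac{w(G)}{\nu(G)W}.$$
Summing over the frames gives $w(G)/W$, and no other DAG is returned. Thus a returned DAG has distribution $\pi(\cdot\mid\mathcal L)$, and a trial succeeds with probability $Z(\mathcal L)/W$. By (3) and Lemma 3,
$$W\le2^{\delta n}\sum_G\nu(G)w(G)\le2^{\delta n}\Phi\, Z(\mathcal L).$$

Consequently, $O(n2^{\delta n}\Phi)$ trials include a success, except with probability $16^{-n}$. By the Chernoff bound, $O(n2^{\delta n}\Phi\zeta^{-2})$ trials estimate $Z(\mathcal L)/W$ within relative error $\zeta$, with the same failure probability. Simulating the rational probabilities with polynomially many fair bits per draw adds an error of at most $16^{-n}$. The errors total at most $3\cdot16^{-n}\le4^{-n}$.

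Since $\Phi(k+1)^m4^m\le B$, the preprocessing and each trial take time $O^*(2^{\delta n}B)$. The time bounds follow. □

Some result like Fact 1 is necessary for Theorem 6. Given a graph of maximum degree three without isolated nodes, let each node have score $1$ for the empty parent set, $4^n$ for its whole neighborhood, and $0$ otherwise. The DAGs of positive weight correspond to the independent sets, and all belong to $\mathcal L(3,0)$. A sample gives a maximum independent set with high probability. Finding one in subexponential time refutes the randomized Exponential Time Hypothesis (Johnson and Szegedy, 1999; Impagliazzo et al., 2001).

## 4 TYPICAL DAGS

Fix $K$ and $\lambda$, and let $G$ be drawn from a $(K,\lambda)$-sparse prior. All bounds in this section are uniform over such priors.

We encode $G$ by a traversal and compare the traversal with a sequence of independent Poisson variables. Spencer (1997) used a similar encoding to count connected undirected graphs.

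### 4.1 TRAVERSING A DAG

At step $0$, push the root nodes onto a stack. At step $i=1,\dots,n$, pop a node $v_i$, and push every node whose last unpopped parent was $v_i$. Nodes pushed at the same step are pushed in label order.

Let $A_i$ be the set pushed at step $i$, and let $a_i:=|A_i|$. For $i\ge1$, we call $v_i$ the *trigger* of the nodes in $A_i$.

Since $G$ is acyclic, there is a node to pop at every step. Thus $a_n=0$, and $\mathbf a=(a_0,\dots,a_{n-1})$ is *admissible*, meaning that
$$h_i:=a_0+\dots+a_i-(i+1)\ge0\quad(0\le i\le n-1),\qquad h_{n-1}=0 .$$
Define
$$\omega_0:=1,\qquad\omega_i:=\sum_{j\ge1}\binom{i-1}{j-1}\rho(j)\quad(i\ge1).$$
Then $\omega_1\le\dots\le\omega_{n-1}$, and Definition 1 gives $\omega_{n-1}\le(K+e^\lambda)n^{K+\lambda}$.

**Lemma 7.** *The probability of an admissible $\mathbf a$ is proportional to $\prod_i\omega_i^{a_i}/a_i!$. Given $A_0,\dots,A_{n-1}$, the order $v_1,\dots,v_n$ is fixed and the parent sets are independent. A node in $A_i$, $i\ge1$, has parent set $\{v_i\}\cup S$ with probability $\rho(|S|+1)/\omega_i$, for each $S\subseteq\{v_1,\dots,v_{i-1}\}$.*

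*Proof.* Any partition $A_0,\dots,A_{n-1}$ of $V$ with admissible sizes determines an order, by performing the pushes and pops. Give the nodes in $A_0$ no parents, and give the other nodes any parent sets of the stated form. All arcs point forward in the order, so the result is a DAG. By induction on the step, its traversal reproduces the partition. Every DAG arises once in this way.

Summing over the parent sets gives weight $\prod_i\omega_i^{a_i}$, and $n!/\prod_ia_i!$ partitions have sizes $\mathbf a$. □

**Lemma 8.** *There are $\mu_0\ge1$ and $\mu_1,\dots,\mu_{n-1}\in[0,1]$ with the following property. If $\Pr_\mu$ is the law of independent Poisson variables with these means, then*
$$\Pr(\mathbf a)\le e^{O(\sqrt n\log n)}\,{\Pr}_\mu(\mathbf a)\qquad\text{for all }\mathbf a .$$

*Proof.* By continuity, some $\kappa\in[1,n]$ satisfies
$$\kappa+\sum_{i=1}^{n-1}\min\{1,\kappa\omega_i\}=n .$$
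Put $\mu_0:=\kappa$ and $\beta_0:=1$. For $i\ge1$, put $\mu_i:=\min\{1,\kappa\omega_i\}$ and $\beta_i:=\max\{1,\kappa\omega_i\}$. Then $\kappa\omega_i=\mu_i\beta_i$, and $1=\beta_0\le\dots\le\beta_{n-1}\le n^{O(1)}$.

With $h_{-1}:=0$, we have $a_i=1+h_i-h_{i-1}$. For admissible $\mathbf a$, therefore,
$$\prod_i\beta_i^{a_i}=D(\mathbf a)\prod_i\beta_i,\qquad\text{where}\quad D(\mathbf a):=\prod_{i=0}^{n-2}\Big(\frac{\beta_i}{\beta_{i+1}}\Big)^{h_i}\le1 .$$
Let $D(\mathbf a):=0$ for inadmissible $\mathbf a$. By Lemma 7,
$$\Pr(\mathbf a)={\Pr}_\mu(\mathbf a)\,D(\mathbf a)\big/\mathrm E_\mu D,$$
so it remains to bound $\mathrm E_\mu D$ from below.

Let $s$ be the least positive index with $\mu_s=1$, or $s:=n$ if there is none. Make $0,\dots,s-1$ one block. Split the remaining indices into at most $\lceil\sqrt n\rceil$ blocks of at most $\lceil\sqrt n\rceil$ consecutive indices each. In any block of length $l$, the means sum to $l$, and all but possibly the first are at most one.

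Call a block *good* if its variables sum to $l$ and, for each $j\le l$, its first $j$ variables sum to at least $j$. The sum equals $l$ with probability $e^{-l}l^l/l!\ge1/(e\sqrt l)$. Given this, the variables count $l$ independent balls, each of which falls in the first $j$ cells with probability at least $j/l$.

For uniform balls, the condition on the partial sums defines a parking function. It holds with probability $(l+1)^{l-1}/l^l\ge1/l$ (Konheim and Weiss, 1966). Our balls are stochastically earlier than uniform ones, and moving a ball earlier preserves the condition. So all blocks are good with probability at least $(en^{3/2})^{-\lceil\sqrt n\rceil-1}$.

In that event, $\mathbf a$ is admissible, $h_{s-1}=0$, and $h_i\le\lceil\sqrt n\rceil$ for $i\ge s$. Since $\beta_i=1$ for $i<s$, telescoping gives $D(\mathbf a)\ge\beta_{n-1}^{-\lceil\sqrt n\rceil}$. Hence $\mathrm E_\mu D\ge e^{-O(\sqrt n\log n)}$. □

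A first consequence is that typical DAGs need not be shallow.

**Proposition 9.** *Under the uniform prior with max-indegree $K\ge1$, the root-partition has at least $n^{1/5}/2$ parts with probability $1-o(1)$.*

*Proof.* Lemmas 7 and 8 hold unchanged with a queue in place of the stack. The queue initially holds $R_1$, and it holds exactly $R_{j+1}$ after the last node of $R_j$ has been processed. Thus every part has size $h_i+1$ for some $i$.

Here all $\omega_i\ge1$, so all $\mu_i=1$. The Poisson tail bound gives $\Pr_\mu(\max_ih_i\ge n^{4/5})\le ne^{-n^{3/5}/4}$. By Lemma 8, all parts have size at most $n^{4/5}+1$ with probability $1-o(1)$. □

### 4.2 FEW EXEMPTIONS SUFFICE

The arcs from triggers form a forest that is locally no larger than a critical branching process, so most nodes have small subtrees. The other arcs mostly span long distances in the traversal order. We exempt the few nodes responsible for exceptions.

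**Theorem 10.** *For every integer $t$ that is sufficiently large in terms of $K$ and $\lambda$, there is a $c'>0$ such that, for all large $n$ and every $(K,\lambda)$-sparse prior,*
$$\Pr\big(G\in\mathcal L(t^{36},\lfloor n/t\rfloor)\big)\ge1-2^{-c'n}.$$

*Proof.* The *subtree* of a node consists of the node and its descendants in the trigger forest. Call a node *heavy* if its subtree has more than $t^6$ nodes.

*Few nodes are heavy.* The stack pops each subtree consecutively. If $v_i$ is heavy, then $i\le n-t^6$ and
$$a_i+\dots+a_{i+l-1}\ge l\qquad\text{for }l=1,\dots,t^6 . \tag{4}$$
This event is increasing, and the means involved are at most one. Under $\Pr_\mu$, it is therefore no more likely than a Poisson(1) branching process having more than $t^6$ individuals. By the Borel distribution and Stirling's bound, that probability is
$$\sum_{j>t^6}\frac{e^{-j}j^{j-1}}{j!}\le\sum_{j>t^6}\frac{j^{-3/2}}{\sqrt{2\pi}}\le t^{-3}.$$

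Each $a_j$ affects at most $t^6$ of the events (4). By the bounded differences inequality, more than $2n/t^3$ of them occur with $\Pr_\mu$-probability at most $e^{-2n/t^{18}}$. By Lemma 8, the DAG has at most $2n/t^3$ heavy nodes, except with exponentially small probability.

*A tail bound.* Condition now on $A_0,\dots,A_{n-1}$. Lemma 7 and Definition 1 give
$$\Pr(|G_v|=j+1)\le\frac\lambda j\,\Pr(|G_v|=j)\qquad(j\ge K).$$
Hence $\mathrm E\,e^{2|G_v|}\le C$ for a constant $C=C(K,\lambda)$.

Suppose $Y_v$ is a function of $G_v$ with $0\le Y_v\le|G_v|+1$ and $\Pr(Y_v>0)\le t^{-19}$. For large $t$, the Cauchy–Schwarz inequality gives
$$\mathrm E\,e^{Y_v}\le1+e\sqrt{Ct^{-19}}\le1+t^{-9}/2 .$$
By independence and Markov's inequality,
$$\Pr\Big(\sum_vY_v>n/t^9\Big)\le e^{-n/(2t^9)}. \tag{5}$$

*Few arcs enter nodes of large indegree.* We have $\Pr(|G_v|>t)\le Ce^{-2t}\le t^{-19}$. So (5) applies to $Y_v=(|G_v|+1)\,[\,|G_v|>t\,]$.

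*Few arcs are short.* Let $\Delta:=n/t^{30}$. For $v\in A_i$, call an arc $v_j\to v$ *short* if $i-\Delta<j<i$.

If $i-1\ge n/t^9$, then by symmetry each of $v_1,\dots,v_{i-1}$ is a parent of $v$ with probability at most $C/(i-1)$. Thus $v$ receives a short arc with probability at most $C\Delta/(i-1)\le Ct^{-21}\le t^{-19}$. By (5), such nodes receive at most $n/t^9$ short arcs in total, except with exponentially small probability.

Every other short arc starts among the first $n/t^9$ nodes of the order. So at most $2n/t^9$ nodes are tails of short arcs.

*The frame.* Suppose all the above bounds hold. Let $E_0$ consist of the heavy nodes and the nodes whose subtree contains the tail of a short arc.

A given node lies in the subtrees of at most $t^6$ nonheavy nodes, because the largest of these subtrees contains all those nodes. Therefore
$$|E_0|\le\frac{2n}{t^3}+t^6\cdot\frac{2n}{t^9}=\frac{4n}{t^3}.$$
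Let $E:=E_0\cup\{v:|G_v|>t\}$. The nodes of $E$ and their parents number at most $4(t+1)n/t^3+n/t^9\le n/t$. Extend them to a set $Q$ of size $\lfloor n/t\rfloor$. The first two conditions of Definition 2 now hold.

For the third, split the positions of the order into the $t^{30}$ intervals $((j-1)\Delta,j\Delta]$. A directed path visits the intervals in increasing order. An arc with both ends in one interval is either a trigger arc or short, because the trigger of its head is its tail or lies between its ends.

Let $u$ be the first nonexempt node of the path in some interval. The subtree of $u$ contains no tail of a short arc. So the path follows trigger arcs, and stays in that subtree, for as long as it stays in the interval. The subtree has at most $t^6$ nodes. Hence the path has at most $t^{30}\cdot t^6$ nonexempt nodes. □

### 4.3 FROM THE PRIOR TO THE POSTERIOR

In Theorem 10, the number of layers is only polynomial in the inverse of the exempt fraction. This lets us make the factor $B$ in Theorem 6 an arbitrarily small exponential.

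**Theorem 11.** *Assume Fact 1. For all $K$, $\lambda$, and $\varepsilon>0$, there are a $c>0$ and a randomized algorithm running in time $O^*(2^{\varepsilon n})$ with the following property.*

*Let $n$ be sufficiently large. Take any $(K,\lambda)$-sparse prior, any decomposable marginal likelihood, and any number of data points. With probability at least $1-2^{-cn}$ over a data set drawn from the prior, the algorithm*

1. *draws a DAG within total variation distance $2^{-cn}$ of the posterior $\pi$; and*
2. *with probability at least $1-2^{-n}$ over its own random choices, estimates $Z$ within relative error $2^{-cn}$ and every arc posterior probability within additive error $2^{-cn}$.*

*Moreover, there is a class $\mathcal L$ of prior probability at least $1-2^{-cn}$, not depending on the data, such that both guarantees hold for $\pi(\cdot\mid\mathcal L)$ and $Z(\mathcal L)$ on every data set with $Z(\mathcal L)>0$.*

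*Proof.* Let $\mathcal L:=\mathcal L(t^{36},\lfloor n/t\rfloor)$. In Theorem 6 we then have $B\le(16e\,t^{37})^{n/t}$. Choose $t$ so large that Theorem 10 applies and $B^2\le2^{\varepsilon n/3}$. Let
$$c:=\min\{c'/3,\ \varepsilon/12,\ 1/2\},\qquad\zeta:=2^{-2cn}.$$

Apply Theorem 6 with $\varepsilon/3$ to draw a DAG and to estimate $Z(\mathcal L)$. For each arc $u\to v$, estimate the sum again with $\pi_v(S)$ set to zero for all $S\not\ni u$, and take the ratio of the two estimates.

The total time is $O^*(2^{\varepsilon n})$. All estimates succeed except with probability at most $n^24^{-n}\le2^{-n}$. Including the rounding of the scores, the errors with respect to $\pi(\cdot\mid\mathcal L)$ and $Z(\mathcal L)$ are $O(\zeta+n4^{-n})$. This proves the last claim.

Let $\tau(\mathbf X)$ be the posterior probability that $G\notin\mathcal L$. For data drawn from the prior, the law of total probability and Theorem 10 give
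$$\mathrm E\,\tau(\mathbf X)=\Pr(G\notin\mathcal L)\le2^{-3cn}.$$
By Markov's inequality, $\tau(\mathbf X)\le\zeta$ with probability at least $1-2^{-cn}$.

The total variation distance between $\pi$ and $\pi(\cdot\mid\mathcal L)$ is $\tau(\mathbf X)$, and $Z(\mathcal L)=(1-\tau(\mathbf X))Z$. So the errors with respect to $\pi$ and $Z$ are also $O(\zeta+n4^{-n})$, which is below $2^{-cn}$ for large $n$. □

## 5 CONCLUDING REMARKS

Layerings were introduced to shrink the state space of a Markov chain. With a few exempt nodes, they describe almost every sparse DAG by a state of $O(n)$ bits, given which all other parent sets are independent. Together with Fact 1, this yields posterior inference in time $O^*(2^{\varepsilon n})$ for data drawn from a sparse prior, at any sample size.

The result is asymptotic. The constants are far too large for practical use, and we make no claim about the mixing time of layering-MCMC itself. The algorithm also does not certify that the excluded posterior mass is small. If the data strongly favor an atypical DAG, such as one with a directed path through all nodes, the truncated posterior can be far from the full one.

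It remains open whether the full posterior with bounded indegree can be sampled in subexponential time on every data set. An intermediate step would be to extend Theorem 10 to priors that depend on the identities of the parents. Theorem 6 already permits such priors.
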